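\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\cN}{{\cal N}}
\newcommand{\cH}{{\cal H}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Does Stiffening Simplify a Random Landscape?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether stiffening a finite, harmonically confined elastic system
lowers the mean number of its equilibria in a smooth, nondegenerate,
translation-invariant Gaussian potential. For local minima it always does:
their mean number is strictly decreasing in the stiffness matrix, in the
order of quadratic forms. The reason is an operator inequality. The annealed
susceptibility of the minima lies strictly below the value predicted by
dimensional reduction. For saddles the answer depends on how the system is
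stiffened. In an elastic manifold with independent, identically distributed
site potentials, on any finite graph and with any number of components,
stiffening all springs by a common factor cannot raise the mean number of
stationary points of any index. Stiffening a single spring in such a network
can raise the mean number of saddles of index three. With more general
elastic couplings it can raise the mean total number of stationary points,
and the smallest example has three degrees of freedom.
\end{abstract}

An elastic object in a random medium has many equilibria because disorder
competes with elasticity. One therefore expects a stiffer object to have
fewer of them, much as Rayleigh's principle makes its normal frequencies
rise. In a single sample this is plainly false, since stationary points are
both created and destroyed when a spring constant is varied. The sensible
question concerns their mean number, for which Fyodorov \cite{F05} gave an
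exact expression as a ratio of determinants. Our aim is to find out when that
ratio is monotone.

Consider a landscape
\begin{equation}\label{land}
\cH(x)=\tfrac12\,x^TKx+V(x),\qquad x\in\R^n,
\end{equation}
with a positive definite stiffness matrix $K$. Throughout, a \emph{random
potential} $V$ is a centred, translation-invariant Gaussian field with $C^3$
realisations, whose gradient at a point has a nondegenerate distribution.
Isotropy is not assumed. Let $\cN_k$ count the stationary points with $k$
unstable directions, so that $\cN_0$ counts minima and
$\cN_{tot}=\sum_k\cN_k$. Put $H=\nabla^2V(0)$ and $M=K+H$. The gradient and
the Hessian of $V$ at one point are independent, and the Kac--Rice formula
\cite[Ch.~6]{AW} gives
\begin{equation}\label{KR}
\av{\cN_k}=\frac{\av{f_k(M)}}{\det K},\qquad
f_k(M)=|\det M|\;{\bf 1}\{M\mbox{ has $k$ negative eigenvalues}\}.
\end{equation}
For minima both the numerator and the denominator grow with $K$, so the
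formula does not by itself suggest a sign.

The main example in \cite{F05} is the elastic manifold. We allow its internal
space $\Lambda$ to be any finite graph with spring constants $c_{ij}\ge0$:
\begin{equation}\label{man}
\cH=\frac\mu2\sum_{i\in\Lambda}|X_i|^2
+\frac t2\sum_{\{i,j\}}c_{ij}|X_i-X_j|^2+\sum_{i\in\Lambda}V_i(X_i),
\qquad X_i\in\R^N .
\end{equation}
Here $\mu>0$, $t\ge0$, and the $V_i$ are independent copies of one random
potential on $\R^N$. Thus $K=(\mu+t\Delta)\otimes I_N$, where $\Delta\ge0$ is
the weighted graph Laplacian.

Most of what is known about this model comes from cases in which (\ref{KR})
can be evaluated. The isotropic one-site ``toy model'' was solved in
\cite{F04}. For a long elastic line with $N=1$, Fyodorov, Le Doussal, Rosso
and Texier \cite{FLRT} expressed the growth rate of $\av{\cN_{tot}}$ through a
generalized Lyapunov exponent. For $N\to\infty$ on a periodic lattice, the
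complexities of stationary points and of minima were found by Fyodorov and
Le Doussal \cite{FLD} and established rigorously by Ben Arous, Bourgade and
McKenna \cite{BBM}, who also treated anisotropic wells. Monotonicity in $\mu$
can be read off from these limiting formulas. The supersymmetric treatment of
the modulus proposed in \cite{F05} has recently been developed for mean-field
models in \cite{KD}. As far as we know, monotonicity in the stiffness matrix
has not been considered for finite systems, where no evaluation is available.

To state the answer we introduce the annealed susceptibility of the minima.
A small force $F$ displaces a minimum $x$ by $[\nabla^2\cH(x)]^{-1}F$. Giving
equal weight to all minima and using the weighted Kac--Rice formula, we set
\begin{equation}\label{chi}
\chi=\frac1{\av{\cN_0}}\av{\sum_{x\ \rm minimum}[\nabla^2\cH(x)]^{-1}}
=\frac{\av{\adj M\;{\bf 1}\{M>0\}}}{\av{\det M\;{\bf 1}\{M>0\}}},
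\end{equation}
where $\adj M$ is the adjugate, equal to $(\det M)M^{-1}$ for invertible $M$.
Matrix inequalities are meant in the sense of quadratic forms. We prove three
statements.

\medskip\noindent
(A) \emph{For every landscape (\ref{land}),}
\begin{equation}\label{main}
\chi<K^{-1}.
\end{equation}
\emph{If $K'\ge K$ and $K'\ne K$, then with the same random potential
$\av{\cN_0}_{K'}<\av{\cN_0}_K$.}

\medskip\noindent
(B) \emph{For the manifold (\ref{man}), each $\av{\cN_k}$, and hence
$\av{\cN_{tot}}$, is a nonincreasing function of $t$.}

\medskip\noindent
(C) \emph{There is a manifold (\ref{man}) with $N=1$ and unequal spring
constants in which increasing one $c_{ij}$ strictly increases $\av{\cN_3}$.
There is a landscape (\ref{land}) with $n=3$ and a matrix $K'\ge K$ such that
$\av{\cN_{tot}}_{K'}>\av{\cN_{tot}}_K$. The latter is impossible for $n\le2$.}

\medskip
We begin by putting the Hessian in a convenient form. If $\rho$ is the
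spectral measure of $V$, the covariance tensor of $H$ is
$\int p^{\otimes4}\rho(dp)$. The convex cone generated by the tensors
$p^{\otimes4}$ has a compact base and is therefore closed, so this integral
equals a finite sum $\sum_{a=1}^m p_a^{\otimes4}$. We may thus take
\begin{equation}\label{rep}
H=\sum_{a=1}^m\xi_a\,p_ap_a^T,\qquad
Q(v):=\av{(v^THv)^2}=\sum_a(p_a\cdot v)^4,
\end{equation}
with independent standard Gaussian $\xi_a$. As $\nabla V$ is nondegenerate,
$\rho$ is not supported in a hyperplane through the origin. Hence $Q(v)>0$
for $v\neq0$, and the $p_a$ span $\R^n$.

Every minor of $M$ is affine in each $\xi_a$ separately, because $p_ap_a^T$
has rank one. It follows that
\begin{equation}\label{DR}
\av{\det M}=\det K,\qquad \av{\adj M}=\adj K .
\end{equation}
If the indicators in (\ref{chi}) are dropped, so that all stationary points
are counted with signs, the susceptibility becomes exactly $K^{-1}$. Signed
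counting is the step which leads to dimensional reduction \cite{PS,F05}.
Inequality (\ref{main}) says that its prediction is too large for the minima,
in every direction and at every disorder strength.

We shall also use (\ref{KR}) in the form
\begin{equation}\label{cont}
\av{\cN_k}=\av{f_k\big(I+G^{1/2}HG^{1/2}\big)},\qquad G=K^{-1}.
\end{equation}
Since $f_k$ is continuous and of polynomial growth, the right side is
continuous in $G\ge0$ and in the covariance of $H$, including degenerate
values. For $B\ge0$ and $r\to\infty$, the matrix $(K+rB)^{-1}$ tends to the
inverse of the compression of $K$ to $\ker B$, extended by zero. So the mean
counts tend to those of $\cH$ restricted to $\ker B$, and infinitely stiff
springs act as rigid constraints.

\medskip
We now turn to (A). Let $\varphi(\xi)$ be the standard Gaussian density. On
the open convex set $\Omega=\{\xi\in\R^m:M(\xi)>0\}$, which contains the
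origin, define
\[
A(\xi)=\varphi(\xi)\adj M(\xi),\qquad
Z=\int_\Omega\varphi\det M,\qquad R=\int_\Omega A ,
\]
so that $\chi=R/Z$. The idea is to treat the positive matrix $A$ as a weight
of integration, in place of the scalar Kac--Rice weight $\varphi\det M$. We
claim that every polynomial map $h:\R^m\to\R^n$ satisfies
\begin{equation}\label{poinc}
\min_{h_0\in\R^n}\int_\Omega(h-h_0)^TA\,(h-h_0)\;\le\;
\sum_a\int_\Omega(\partial_ah)^TA\,\partial_ah,
\qquad\partial_a=\frac{\partial}{\partial\xi_a}.
\end{equation}
Inequalities of this kind are due to Cordero-Erausquin \cite{CE}, for matrix
weights that are log-concave in the Nakano sense introduced by Raufi
\cite{Raufi}; see also \cite[App.~A]{BK} for convex domains. What we add is
that the adjugate has this property along rank-one directions, and that one
test function then yields (\ref{main}). Our weight degenerates on
$\partial\Omega$, so we include the whole derivation, following the $L^2$
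method of \cite{CE}.

Write $(y,z)=y^TM^{-1}z$, which is a scalar product at each point of
$\Omega$. Differentiating $A=\varphi\,(\det M)\,M^{-1}$ gives
\begin{align*}
\Gamma_a:=A^{-1}\partial_aA&=\big[(p_a,p_a)-\xi_a\big]I-p_ap_a^TM^{-1},\\
\partial_b\Gamma_a&=-\big[\delta_{ab}+(p_a,p_b)^2\big]I
+(p_a,p_b)\,p_ap_b^TM^{-1}.
\end{align*}
For arbitrary vectors $w_1,\dots,w_m\in\R^n$ we therefore have
\begin{align*}
-\sum_{a,b}\big(w_b,(\partial_b\Gamma_a)w_a\big)-\sum_a(w_a,w_a)
&=\sum_{a,b}(p_a,p_b)\big[(p_a,p_b)(w_a,w_b)-(p_a,w_b)(w_a,p_b)\big]\\
&=\frac12\Big\|\sum_ap_a\otimes(p_a\otimes w_a-w_a\otimes p_a)\Big\|^2,
\end{align*}
where the tensor norm is the one induced by $(\cdot,\cdot)$. Multiplying by
$\varphi\det M$ we obtain the pointwise bound
\begin{equation}\label{curv}
-\sum_{a,b}w_b^TA\,(\partial_b\Gamma_a)\,w_a\;\ge\;\sum_aw_a^TA\,w_a .
\end{equation}

The function $|\xi|^2-\ln\det M(\xi)$ is smooth and strictly convex on
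$\Omega$, and it diverges at $\partial\Omega$ and at infinity. Its sublevel
sets $\Omega_r$, for large $r$, are smooth bounded convex domains exhausting
$\Omega$, and on each of them $A$ is smooth and uniformly positive. We work
first on $\Omega_r$. The optimal $h_0$ satisfies $\int A(h-h_0)=0$, which is
the solvability condition for the Neumann problem
\[
Lw:=A^{-1}\sum_a\partial_a(A\,\partial_aw)=h-h_0\ \mbox{ in }\Omega_r,
\qquad\sum_a\nu_a\partial_aw=0\ \mbox{ on }\partial\Omega_r .
\]
Here $\nu$ is the outer normal. A solution $w:\Omega_r\to\R^n$ exists by the
Lax--Milgram lemma. It is smooth up to the boundary, since
$L=\sum_a(\partial_a^2+\Gamma_a\partial_a)$ is the componentwise Laplacian
plus smooth first-order terms. Put $w_a=\partial_aw$ and
$w_{ab}=\partial_a\partial_bw$. We use
$\partial_bLw=Lw_b+\sum_a(\partial_b\Gamma_a)w_a$ and integrate by parts
twice:
\begin{align}
\int(Lw)^TA\,Lw&=-\sum_b\int w_b^TA\,\partial_bLw\nonumber\\
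&=\sum_{a,b}\left[\int w_{ab}^TA\,w_{ab}
-\int w_b^TA(\partial_b\Gamma_a)w_a-\oint\nu_a\,w_b^TA\,w_{ab}\right].
\label{boch}
\end{align}
On the boundary the gradient of each component $w^j$ is tangential.
Differentiating the boundary condition for $w^i$ along $\nabla w^j$ gives
$-\sum_{a,b}\nu_aw^j_bw^i_{ab}={\rm II}(\nabla w^j,\nabla w^i)$, where
${\rm II}\ge0$ is the second fundamental form of the convex surface
$\partial\Omega_r$. The boundary integrand in (\ref{boch}), with its sign, is
thus $\sum_{i,j}A_{ij}{\rm II}(\nabla w^i,\nabla w^j)$. This is the trace of a
product of two nonnegative matrices, so it is nonnegative.

By (\ref{curv}), the quantity $S=\int(h-h_0)^TA(h-h_0)$ is therefore at least
$\sum_a\int w_a^TAw_a$. One more integration by parts and the Cauchy--Schwarz
inequality give
\[
S=\int(h-h_0)^TA\,Lw=-\sum_a\int(\partial_ah)^TA\,w_a
\le\Big(\sum_a\int(\partial_ah)^TA\,\partial_ah\Big)^{1/2}S^{1/2}.
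\]
This is (\ref{poinc}) on $\Omega_r$. Its left side equals
$\int h^TAh-(\int Ah)^T(\int A)^{-1}(\int Ah)$, and all the integrands are
polynomials times $\varphi$. We may let $r\to\infty$, and (\ref{poinc})
follows.

Now fix $u\in\R^n$ and choose $h=Mu$. Then $\int_\Omega Ah=Zu$ and
$\partial_ah=(p_a\cdot u)p_a$, so (\ref{poinc}) reads
\begin{equation}\label{test}
\int_\Omega\varphi\,\det M\;u^TMu-Z^2\,u^TR^{-1}u
\le\sum_a(p_a\cdot u)^2\,p_a^TRp_a .
\end{equation}
The function $f_0(M)$ is locally Lipschitz, because $\det M$ vanishes on the
boundary of the positive cone. Gaussian integration by parts therefore gives
$\int_\Omega\varphi\,\xi_a\det M=p_a^TRp_a$. By (\ref{rep}), the first term
of (\ref{test}) equals $Z\,u^TKu$ plus the whole right side. What remains is
$K\le ZR^{-1}=\chi^{-1}$, that is, $\chi\le K^{-1}$.

The polynomial $\det M(\xi)$ is nonzero at $\xi=0$, so it vanishes with
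probability zero. Dominated convergence then shows that $Z$ is a $C^1$
function of $K>0$ with gradient $R$. Hence
\begin{equation}\label{deriv}
d\ln\av{\cN_0}=\Tr\big[(\chi-K^{-1})\,dK\big],
\end{equation}
and $\av{\cN_0}$ is nonincreasing in $K$.

It remains to exclude equality. Suppose that $v^T\chi v=v^TK^{-1}v=1$ for
some $v$. Let ${\cal E}$ be the event that $M$ is positive definite on
$v^\perp$. On this event $v^T(\adj M)v>0$, and
\[
Z(s):=\av{f_0(M+svv^T)}
=\av{\big(\det M+s\,v^T(\adj M)v\big)_+\,{\bf 1}_{\cal E}}.
\]
This function is convex, with $Z'(0)=Z(0)$. The monotonicity just proved
gives $Z(s)\le(1+s)Z(0)$ for $s\ge0$. So $Z(s)$ is affine on $[0,\infty)$,
which forces ${\cal E}\cap\{\det M<0\}$ to have probability zero.

On the other hand, some $p_a$ has $v^TK^{-1}p_a\ne0$. At
$\theta=1/(p_a^TK^{-1}p_a)$ the matrix $K-\theta p_ap_a^T$ is nonnegative,
and its kernel is spanned by $K^{-1}p_a\notin v^\perp$. For slightly larger
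$\theta$ it is still positive on $v^\perp$ and has negative determinant.
These are open conditions on $\xi$, so they have positive probability. This
contradiction proves (\ref{main}). Integrating (\ref{deriv}) along the
segment from $K$ to $K'$ completes the proof of (A).

Three consequences are worth recording. First, letting part of $K$ become
infinite shows that a linear slice of the landscape has on average no more
minima than the whole landscape, although its minima are in general not
stationary points of $\cH$ at all. Second, cutting springs in (\ref{man})
increases $\av{\cN_0}$. For boxes in the cubic lattice with free boundaries,
$\ln\av{\cN_0}$ is therefore subadditive. Its value per site in any one box
bounds the infinite-volume value from above, and at fixed $\mu$, $t$ and
disorder the latter is nonincreasing in the internal dimension.

Third, one can bound anharmonic systems. Replace the quadratic term in
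(\ref{land}) by a $C^3$ function $U$ with $0<K_-\le\nabla^2U\le K_+$, and let
$P$ be the density of $\nabla V(0)$. The Kac--Rice formula gives
\[
\av{\cN_0}_U=\int\av{\cN_0}_{K=\nabla^2U(x)}\;
P(\nabla U(x))\det\nabla^2U(x)\,dx .
\]
Since $\nabla U$ is a diffeomorphism of $\R^n$, the last two factors form a
probability density. Hence
$\av{\cN_0}_{K_+}\le\av{\cN_0}_U\le\av{\cN_0}_{K_-}$.

\medskip
For saddles the adjugate is indefinite, and (B) needs a different argument.
We shall trade the change of stiffness for a change of disorder and use the
following comparison. \emph{If two random potentials have quartic forms
(\ref{rep}) with $Q_0(v)\le Q_1(v)$ for all $v$, then for every $K>0$ and
every $k$}
\begin{equation}\label{comp}
\av{\cN_k}_{Q_0}\le\av{\cN_k}_{Q_1}.
\end{equation}
The proof is a Gaussian interpolation in the manner of Slepian and Kahane
\cite{Kahane}. The closest earlier fact we know is \v{S}ver\'ak's theorem
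\cite{Sverak} that the $f_k$ are quasiconvex on symmetric matrices. In
particular they are convex along rank-one directions, which gives
(\ref{comp}) when $Q_1-Q_0$ is a sum of fourth powers of linear forms. We
need it for a difference that is merely nonnegative.

Take the two Hessians $H_0,H_1$ to be independent, and put
$M_u=K+\sqrt{1-u}\,H_0+\sqrt u\,H_1$ for $0\le u\le1$. List the vectors $p_a$
of both representations (\ref{rep}) together, with signs $\eta_a=-1$ for
$H_0$ and $\eta_a=1$ for $H_1$. Let $\vartheta$ be smooth and convex, zero on
$(-\infty,1]$ and of slope one on $[2,\infty)$. Set
$\vartheta_\epsilon(y)=\epsilon\vartheta(y/\epsilon)$ and
$F_\epsilon=\vartheta_\epsilon\circ f_k$. The function $F_\epsilon$ is smooth,
because it vanishes near singular matrices and the index is locally constant
elsewhere. Since the determinant is affine along each $p_ap_a^T$, Gaussian
integration by parts gives
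\[
\frac d{du}\av{F_\epsilon(M_u)}=\frac12\av{\vartheta_\epsilon''(f_k(M_u))
\sum_a\eta_a\big(p_a^T(\adj M_u)\,p_a\big)^2}.
\]
Let $\lambda_i,\psi_i$ be the eigenvalues and orthonormal eigenvectors of
$M_u$, and let $\pi_i=\prod_{l\ne i}\lambda_l$. The sum over $a$ equals
\[
\sum_{i,j}\pi_i\pi_j\sum_a\eta_a(p_a\cdot\psi_i)^2(p_a\cdot\psi_j)^2 .
\]
The terms with $i=j$ are $\pi_i^2[Q_1(\psi_i)-Q_0(\psi_i)]\ge0$. For $n=1$
there are no others. For $i\ne j$ we have
$|\pi_i\pi_j|\le|\det M_u|\,\|M_u\|^{n-2}$, while $y\vartheta''_\epsilon(y)$
is bounded uniformly in $\epsilon$ and supported in $[\epsilon,2\epsilon]$.
Thus, with $C$ independent of $\epsilon$,
\[
\av{F_\epsilon(M_1)}-\av{F_\epsilon(M_0)}\ge
-C\int_0^1\av{\|M_u\|^{n-2}\,
{\bf 1}\{\epsilon\le|\det M_u|\le2\epsilon\}}du .
\]
As $\epsilon\to0$ the right side vanishes by dominated convergence, and
$F_\epsilon\to f_k$ uniformly. This proves (\ref{comp}).

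For the manifold, $Q(v)=\sum_iq(v_i)$, where $q$ is the quartic form of one
site. By (\ref{rep}), $q$ is convex. Given $t<t'$, consider the matrix on
$\R^\Lambda$
\[
T=\left(\frac{\mu+t\Delta}{\mu+t'\Delta}\right)^{1/2}
=\exp\left\{\frac12\int_t^{t'}
\left[\frac\mu{\mu+s\Delta}-I\right]\frac{ds}s\right\}.
\]
The matrix $\mu(\mu+s\Delta)^{-1}=\int_0^\infty\mu e^{-\mu r}e^{-rs\Delta}dr$
has nonnegative entries and unit row sums. The exponent above is therefore
symmetric, with nonnegative off-diagonal entries and zero row sums. It
follows that $T$ is doubly stochastic.

The substitution $X_i=\sum_jT_{ij}Y_j$ does not change the number of
stationary points of any index. It turns the manifold with coupling $t'$ into
a landscape with stiffness $(\mu+t\Delta)\otimes I_N$ and quartic form
\[
\sum_iq\Big(\sum_jT_{ij}v_j\Big)\le\sum_{i,j}T_{ij}\,q(v_j)=Q(v).
\]
Now (\ref{comp}) yields (B).

On a connected graph, the end points $t=0$ and $t=\infty$ enclose the
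manifold between two toy models:
\[
\av{\cN_{tot}}_{\rm toy}\big(\mu\sqrt{|\Lambda|}\big)\le\av{\cN_{tot}}\le
\big[\av{\cN_{tot}}_{\rm toy}(\mu)\big]^{|\Lambda|}.
\]
The comparison (\ref{comp}) also relates different numbers of components. In
the isotropic normalisation of \cite{F05}, $q(v)=3J^2|v|^4/N$. Splitting
$v=(v',v'')\in\R^{N_1}\times\R^{N_2}$ gives
$|v|^4/(N_1+N_2)\le|v'|^4/N_1+|v''|^4/N_2$. So at fixed $J,\mu,t$ and graph,
both $\ln\av{\cN_{tot}}$ and $\ln\av{\cN_0}$ are subadditive in $N$, in
analogy with the argument of Guerra and Toninelli \cite{GT}. Their limits
after division by $N$ are then infima. The large-$N$ complexities of
\cite{FLD,BBM} are thus lower bounds at every $N\ge1$.

\medskip
It remains to construct the examples in (C). Both come from one device. Fix a
landscape (\ref{land}) and a vector $\ell$. Let $f$ stand for $f_k$ or for
$|\det|$, let $\cN$ be the corresponding count, and define
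\[
Y(s)=\av{f(M+s\,\ell\ell^T)},\qquad s\in\R .
\]
This function is globally Lipschitz, as the determinant is affine in $s$. For
$s\ge0$ we attach a probe particle $z$ by a spring $\tau$:
\begin{equation}\label{probe}
\cH(x)+\frac s2(\ell\cdot x)^2+\frac\tau2(z-\ell\cdot x)^2+\widetilde V(z).
\end{equation}
The potential $\widetilde V$ is independent of $V$, and its curvature
$D=\widetilde V''(0)$ has variance $\sigma^2$. We claim that \emph{if}
\begin{equation}\label{third}
Y(s_0+3h)-3Y(s_0+2h)+3Y(s_0+h)-Y(s_0)>0
\end{equation}
\emph{for some $s_0\ge0$ and $h>0$, then there are $s,\sigma>0$ and
$\tau<\tau'$ such that $\av{\cN}$ for (\ref{probe}) is strictly larger at
$\tau'$ than at $\tau$.}

Indeed, put $\gamma=1/\tau$ and eliminate $z$ from the Hessian. The pivot is
$\tau(1+\gamma D)$, and the Schur complement is
$M+[s+D/(1+\gamma D)]\ell\ell^T$. The stiffness determinant is
$\tau\det(K+s\ell\ell^T)$. The event $|\gamma D|\ge\frac12$ contributes less
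than any power of $\gamma$, and outside it the pivot is positive. Writing
$Y_\sigma(s)=\av{Y(s+D)}$, we get from (\ref{KR}), as $\gamma\to0$,
\begin{align*}
\det(K+s\ell\ell^T)\av{\cN}
&=\av{(1+\gamma D)\,Y\Big(s+\frac D{1+\gamma D}\Big)
{\bf 1}\{|\gamma D|<\tfrac12\}}+o(\gamma)\\
&=Y_\sigma(s)+\gamma\av{D\,Y(s+D)-D^2\,Y'(s+D)}+o(\gamma)\\
&=Y_\sigma(s)-\gamma\,\sigma^4\,Y_\sigma'''(s)+o(\gamma).
\end{align*}
The second line follows by dominated convergence and the third by Gaussian
integration by parts. For small $\sigma$, inequality (\ref{third}) also holds
for $Y_\sigma$, so $Y_\sigma'''(s)>0$ at some $s>0$. At this $s$ the mean
count approaches its limit strictly from below as $\tau\to\infty$, which
proves the claim.

For the total count take $n=2$, $K=\beta I$, $\ell=(1,1)$, and independent
potentials for $x_1$ and $x_2$ with standard Gaussian curvatures $g_1,g_2$.
In the limit $\beta\to0$ we have $Y(s)=\av{|\Pi-s^2|}$, where
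$\Pi=(g_1+s)(g_2+s)$. Almost surely
\[
|\Pi-s^2|=|\Pi|-s^2\sgn\Pi+2(s^2-\Pi)\,{\bf 1}\{0<\Pi<s^2\}.
\]
The first two terms have averages $\av{|g_1+s|}^2$ and
$-s^2\av{\sgn(g_1+s)}^2$, which are smooth and even in $s$. Uniformly for
$0<s,y<\frac12$, the density of $\Pi$ at $y$ is
\[
2\int_{|x|>\sqrt y}\varphi(x-s)\,\varphi(y/x-s)\,\frac{dx}{|x|}
=\frac{e^{-s^2}}\pi\ln\frac1y+O(1).
\]
Hence, for some constant $b$,
\[
Y(s)=Y(0)+bs^2+\frac2\pi s^4\ln\frac1s+O(s^4),\qquad s\downarrow0 .
\]
At $s_0=0$ the left side of (\ref{third}) equals
$\frac{72}\pi h^4\ln\frac1h+O(h^4)$, which is positive for small $h$. By
continuity it stays positive for small $\beta>0$. Then (\ref{probe}) is the
required landscape in three variables.

No smaller example exists. By (\ref{DR}), $\sum_k(-1)^k\av{\cN_k}=1$, so for
$n\le2$ we have $\av{\cN_{tot}}=2\av{\cN_0}+2\av{\cN_2}-1$. The first term
decreases with $K$ by (A). The second is absent for $n=1$. For $n=2$ it is
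nonincreasing because $f_2(K+H)=f_0(-K-H)$ is.

The coupling to $x_1+x_2$ in this example is a lever, which is not available
in (\ref{man}). To use ordinary springs only, take $N=1$ and four sites
$0,1,2,3$ on a cycle, with $t=1$ and
\[
c_{01}=c_{02}=6,\qquad c_{13}=1,\qquad c_{23}=2 .
\]
For the moment we let each site have its own mass $\mu_i$ and disorder
strength. Site $0$ has neither mass nor disorder, a limiting case permitted
by (\ref{cont}). We take $\ell$ to be its coordinate vector, so that $s$ acts
as its mass. At sites $1,2,3$ we choose the masses so that $K_{ii}=\omega$,
and give the curvatures variance $\omega/\lambda$, with $\omega$ and
$\lambda$ large.

The variables $z_i=-M_{ii}$, $i=1,2,3$, are independent, with densities
proportional to $\exp(-\lambda z_i-\lambda z_i^2/2\omega)$. Eliminating site
$0$, whose pivot $12+s$ is positive for $s\ge0$, we find for index three
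\[
Y(s)=(12+s)\av{f_0(B)},\qquad
B=\begin{pmatrix}z_1+\kappa&\kappa&1\\ \kappa&z_2+\kappa&2\\ 1&2&z_3
\end{pmatrix},\qquad\kappa=\frac{36}{12+s}.
\]
Up to a factor independent of $s$, the average converges monotonically as
$\omega\to\infty$ to $\int f_0(B)e^{-\lambda(z_1+z_2+z_3)}dz$. Put $x=z_3$.
Its Schur complement in $B$ has diagonal entries $y_1=z_1+\kappa-1/x$ and
$y_2=z_2+\kappa-4/x$, and off-diagonal entry $r=\kappa-2/x$. Then
$\det B=x(y_1y_2-r^2)$ and $z_1+z_2+z_3=x+1/x+y_1+y_2-2r$. Integrating over
$y_2$ and rescaling $y_1$ turns the integral into
\[
\lambda^{-4}\int_0^\infty x\,e^{-\lambda(x+1/x)}\,
W\big(\lambda(\kappa-2/x)\big)\,dx,\qquad
W(r)=\int_0^\infty y\,e^{-(y-r)^2/y}\,dy .
\]
The function $W$ is continuous and at most one for $r\le0$. By Laplace's
method, $W(r)\sim\sqrt\pi\,r^{3/2}$ as $r\to+\infty$. Thus
$\lambda^{-3/2}W(\lambda r)\to\sqrt\pi\,r_+^{3/2}$ uniformly for $r\le3$ as
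$\lambda\to\infty$, while the normalised weight in $x$ concentrates at $x=1$.
After these two limits, and up to positive factors independent of $s$, $Y(s)$
tends to
\[
(12+s)(\kappa-2)_+^{3/2}=\frac{(12-2s)_+^{3/2}}{\sqrt{12+s}} .
\]
The third derivative of this function tends to $+\infty$ as $s\uparrow6$. So
(\ref{third}) holds for the limit, and therefore for some finite $\lambda$
and $\omega$. With the probe attached we have a network of five unequal sites
in which stiffening one spring strictly increases $\av{\cN_3}$.

To make the sites identical we use the continuity of (\ref{cont}), which
preserves this strict inequality. Approximate the five curvature variances by
positive integer multiples $m_i\epsilon$ of a small $\epsilon$. Replace site
$i$ by a rigid cluster of $m_i$ sites of variance $\epsilon$, keeping each old
spring as a single spring between clusters. Add one more rigid cluster of $L$
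such sites, and replace each old mass by a spring of that strength to the new
cluster. Finally give every site the mass $\mu=L^{-1/3}$.

The new cluster has mass $L^{2/3}$ and curvature variance $L\epsilon$. Write
its coordinate as $L^{-1/3}y$. As $L\to\infty$ the stiffness of $y$ tends to
one, while its disorder and its couplings vanish. The masses $m_i\mu$ of the
other clusters vanish too, so the five-site network is recovered. We fix a
large $L$ and then replace the rigid links by sufficiently stiff springs. The
result is a manifold of the form (\ref{man}), and (C) is proved.

\medskip
The expectation that stiffness simplifies a landscape is thus correct on
average for the metastable states, and for all stationary points of a
manifold that is stiffened as a whole. Saddles can respond to one spring in
the opposite way, an effect reminiscent of the mechanical Braess paradox
\cite{CH}. We have not decided whether the total count $\av{\cN_{tot}}$ of
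(\ref{man}) is monotone in each spring separately, or in $\mu$ at fixed $t$.
All our statements concern mean values, and it would be interesting to know
whether (A) also holds for $\av{\ln\cN_0}$.

\end{document}
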